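# Token-weighted Direct Preference Optimization with Hindsight: Exact Solution, Worst-Case Loss and Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Token-weighted DPO (TwDPO) multiplies each token's log-probability ratio by an importance weight, such as the attention a judge pays to it. These weights are often assigned in hindsight, after the token and its continuation have been seen. We determine what the loss then learns. We study its population minimizer over all policies, under Bradley–Terry preferences, for positive weights that may depend on the whole response but not on its opponent. We show that TwDPO solves a convex regularized RL problem exactly, but returns a token-weighted distillation of the optimal policy in place of that policy. This has three consequences. First, for every bounded weighting and every reference model, we determine the most reward that training can lose, up to a logarithmic additive term. Every sliding-window weighting that reads the current or a later token can, for a small enough KL coefficient, turn some reference with reward 0.99 into a policy with reward 0.01. Second, even with rewards in $[0,1]$, a fixed KL coefficient and weights arbitrarily close to uniform, finding the likelier first token of the TwDPO solution is PSPACE-hard. The DPO solution in that setting can be sampled in expected polynomial time. Third, changing the anchor and the decoder restores policy improvement. The change is explicit when the weights do not read later tokens.

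## 1 Introduction

Direct Preference Optimization (DPO; Rafailov et al., 2023) rests on an identity. With unlimited Bradley–Terry data and an unrestricted policy class, its minimizer is the optimum of KL-regularized reinforcement learning (RL). The trained policy is therefore at least as good as the reference. For a bounded reward, it is also a bounded reweighting of the reference.

Many methods refine DPO by giving each token its own weight. The weights come from position (Shao et al., 2025), contrasting models (Liu et al., 2025), gradients (Yang et al., 2026) or optimal transport (Li et al., 2025). Huang et al. (2026) formulate the general loss, TwDPO. Their method, AttentionPO, takes the weights from the attention of a judge that has read the finished responses. The weight of a token can thus depend on that token and on everything after it.

It has been unclear what such a loss optimizes. Huang et al. regard the optimum of their token-weighted RL objective as intractable. They bound its total variation distance from the TwDPO policy by $O(\sqrt{\delta CT})$. Here $\delta$ bounds the deviation of the weights from 1, $C$ bounds the token log-ratios, and $T$ is the length. This bound is uninformative for long responses with clearly non-uniform weights. Later work describes the weighted loss as an approximation (Zhao et al., 2026) or a surrogate (Dutulescu et al., 2026).

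In this work, we solve TwDPO exactly. We take the population loss, all full-support policies, and any positive weights that depend on the prompt and the response being scored. The RL objective of Huang et al. uses one policy in two roles: it samples responses and it supplies the log-ratios. Separating the roles gives a zero-sum game. We show that TwDPO finds the saddle point of this game and returns the scoring player, while the RL guarantee belongs to the sampling player (Theorem 1).

In the same setting, this leads to the following results.

- **Worst-case loss.** For every bounded weighting and every reference, the worst reward loss is the sum of the amounts by which the forward and reverse weighted KL can be negative, up to a logarithmic term (Theorem 2). A sliding-window rule either always improves on the reference or, for a small KL coefficient, can lose almost the whole reward range (Theorem 3).
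- **Hardness.** With a bounded reward, a fixed KL coefficient and weights that look only $O(\log T)$ tokens ahead, the TwDPO solution can encode a PSPACE-complete problem (Theorem 4). Unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, no polynomial-size model fits all its margins, even to constant accuracy. For DPO such a model exists.
- **Repair.** Anchoring the loss at a distilled reference and decoding the sampling player gives exact regularized RL with policy improvement (Theorem 5).

AttentionPO's weights may also depend on the opposing response. Our negative examples belong to that larger class, and our upper bound on the loss extends to it (§3.2).

## 2 Methodology

We fix notation (§2.1), recall TwDPO (§2.2), derive its solution (§2.3), and discuss the solution's properties (§2.4).

### 2.1 Notations

We fix a prompt and omit it. The response set $\mathcal Y$ is a finite set of at least two token sequences, none a prefix of another, of length at most $T$. A *policy* is a distribution with full support on $\mathcal Y$. We write $P=\pi_{\rm ref}$ for the reference.

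The letter $s$ ranges over proper prefixes, including the empty one, and $a$ ranges over the tokens that can follow $s$. We write $\pi(s)$ for a prefix probability and $\pi(a|s)$ for a next-token probability.

A *weighting* assigns a number $w^t(y)>0$ to each token of each response. In the notation of Huang et al., $w^t=|y|a^t$. The weighting is *causal* if $w^t$ is a function of $y^{<t}$.

For positive numbers $u,v$ and a positive random variable $X$, let
$$d(u,v)=u\log(u/v)-u+v\ge0,\qquad \mathrm{Ent}(X)=\mathbb E[X\log X]-\mathbb EX\log\mathbb EX .$$
Expanding both sides shows that, for every constant $v>0$,
$$\mathbb E\,d(X,v)=\mathrm{Ent}(X)+d(\mathbb EX,v).\tag{1}$$

### 2.2 Preliminaries

TwDPO scores a response by
$$\Phi_\pi(y)=\sum_{t=1}^{|y|}w^t(y)\log\frac{\pi(y^t|y^{<t})}{P(y^t|y^{<t})}.$$
With KL coefficient $\beta>0$ and margin $M_\pi(y,y')=\beta\Phi_\pi(y)-\beta\Phi_\pi(y')$, it minimizes $-\mathbb E\log\sigma(M_\pi(y_w,y_l))$, where $\sigma$ is the sigmoid. DPO is the case $w\equiv1$.

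We assume that every pair of responses has positive probability of being compared. The label prefers $y$ to $y'$ with probability $\sigma(r(y)-r(y'))$ for a reward $r$ (Bradley and Terry, 1952). The loss on a pair is smallest exactly when its margin equals its reward difference. Hence, if
$$r(y)=\beta\Phi_\pi(y)+c\quad\text{for all }y\in\mathcal Y\tag{2}$$
has a solution $(\pi,c)$, the minimizers of the loss are exactly the policies that solve it. Huang et al. use (2) to define their near-optimal policy.

Consider the game with payoff
$$G(Q,\pi)=\mathbb E_{y\sim Q}\big[r(y)-\beta\Phi_\pi(y)\big],$$
in which a sampler $Q$ maximizes and a scorer $\pi$ minimizes. The token-weighted RL objective of Huang et al. is the diagonal $G(\pi,\pi)$.

### 2.3 Mathematical Derivation

#### 2.3.1 Deriving the Scorer's Best Response

For a policy $Q$ and a prefix $s$ of length $t-1$, define
$$\bar w_Q(s,a)=\mathbb E_Q[w^t(y)\mid y^{\le t}=sa],\qquad n_Q(s,a)=Q(sa)\,\bar w_Q(s,a),\qquad n_Q(s)=\sum_a n_Q(s,a).$$
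The weighted log-likelihood of $\pi$ on samples from $Q$ is $\sum_{s,a}n_Q(s,a)\log\pi(a|s)$. Its maximizer is
$$(\mathcal DQ)(a|s)=\frac{n_Q(s,a)}{n_Q(s)}\ \propto\ Q(a|s)\,\bar w_Q(s,a).$$
We call $\mathcal DQ$ the *weighted distillation* of $Q$. It is what token-weighted supervised training on $Q$'s outputs produces.

Any other policy falls short of this maximum by
$$\Gamma(Q,\pi)=\sum_s n_Q(s)\,\mathrm{KL}\big(\mathcal DQ(\cdot|s)\,\|\,\pi(\cdot|s)\big)\ge0,$$
with equality only if $\pi=\mathcal DQ$. Subtracting two such shortfalls gives
$$\mathbb E_Q\Phi_\pi=\Gamma(Q,P)-\Gamma(Q,\pi).\tag{3}$$

The map $\mathcal D$ is a bijection on policies. Indeed, $\mathcal DQ=\pi$ means
$$Q(a|s)\propto\pi(a|s)/\bar w_Q(s,a),\tag{4}$$
and $\bar w_Q(s,a)$ involves the next-token distributions of $Q$ only at $sa$ and its extensions. So (4) determines $Q$ uniquely, working from the longest prefixes to the shortest.

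#### 2.3.2 Deriving the Saddle Point

Put $\Omega(Q)=\Gamma(Q,P)$. By (3), $\min_\pi G(Q,\pi)$ equals $J(Q):=\mathbb E_Qr-\beta\Omega(Q)$. Explicitly,
$$\Omega(Q)=\sum_{s,a}n_Q(s,a)\log\frac{n_Q(s,a)}{n_Q(s)P(a|s)}.\tag{5}$$
Each $n_Q(s,a)$ is linear in the vector $(Q(y))_y$. Thus $\Omega$ is convex by the log-sum inequality, and it extends continuously to the closed simplex. Let $Q^*$ maximize $J$ there.

We claim that $Q^*$ has full support. If not, there is a pair $(s,a)$ with $n_{Q^*}(s)>0=n_{Q^*}(s,a)$. Move to $(1-\epsilon)Q^*+\epsilon P$. Every such pair changes (5) by $n_P(s,a)\,\epsilon\log\epsilon+O(\epsilon)$. All other terms change by $O(\epsilon)$, using homogeneity at prefixes with $n_{Q^*}(s)=0$. So $J$ increases for small $\epsilon$, a contradiction.

In the interior, the derivative of (5) with respect to $n_Q(s,a)$ is $\log(\mathcal DQ(a|s)/P(a|s))$. The chain rule gives $\partial\Omega/\partial Q(y)=\Phi_{\mathcal DQ}(y)$. The first-order condition at $Q^*$ is therefore exactly (2), with $\pi=\mathcal DQ^*$.

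Conversely, let $(\pi,c)$ be any solution of (2). By (3), every policy $Q$ satisfies
$$J(Q)=c-\beta\,\Gamma(Q,\pi).\tag{6}$$
Hence $c=\max J$, and $\mathcal D^{-1}\pi$ is the only maximizer. This determines $c$ and $\pi$. Finally, $G(Q,\pi)=c$ for every $Q$, and $G(Q^*,\pi')\ge J(Q^*)=c$ for every $\pi'$. We have proved the following.

**Theorem 1 (Exact solution).** *For every weighting, reference, reward $r$ and $\beta>0$, equation (2) has a unique solution $(\pi_r,c)$, and $\pi_r$ is the unique minimizer of the population TwDPO loss. It satisfies*
$$\pi_r=\mathcal DQ_r,\qquad Q_r=\arg\max_Q\ \big\{\mathbb E_Qr-\beta\,\Omega(Q)\big\},$$
*where $\Omega$ is the convex function (5) and the maximizer is unique. The pair $(Q_r,\pi_r)$ is a saddle point of $G$ with value $c$.*

### 2.4 Properties

**TwDPO plans for a policy that is never deployed.** The sampler $Q_r$ chooses each early token according to how $Q_r$ itself will continue. The returned policy $\pi_r$ continues differently, because distillation overproduces heavily weighted tokens. For causal weights $\mathcal D$ is the identity and $\Omega(P)=0$, so $\mathbb E_{\pi_r}r\ge J(\pi_r)\ge J(P)=\mathbb E_Pr$.

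**Hindsight can be measured.** Define
$$\Lambda(Q)=\Gamma(Q,Q)=\sum_sQ(s)\,\mathrm{Ent}_{a\sim Q(\cdot|s)}\big(\bar w_Q(s,a)\big),\qquad\Lambda^*=\sup_Q\Lambda(Q).$$
This quantity adds up how much each token reveals about its own weight. It is also the gain in weighted log-likelihood available from fine-tuning $Q$ on its own samples.

**The gap in the original objective is known exactly.** By (2) and (3),
$$G(Q,Q)-G(\pi_r,\pi_r)=\beta\big(\Lambda(Q)-\Gamma(Q,\pi_r)\big).$$
Every policy $\pi$ equals $\pi_r$ for some reward, namely $r=\beta\Phi_\pi$. So, for each weighting, the supremum over rewards of TwDPO's suboptimality in the objective of Huang et al. is exactly $\beta\Lambda^*$.

## 3 Results

We first give the results on reward loss and hardness (§3.1). We then compare sources of weights (§3.2) and give the repair (§3.3). Proofs not given here are in the appendices.

### 3.1 Main Results

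Ordinary KL is nonnegative in both directions, but its weighted version need not be. The sizes of the two failures are
$$\Lambda^+=\sup_\pi\mathbb E_P\Phi_\pi=\Lambda(P),\qquad \Lambda^-=\sup_\pi\mathbb E_\pi[-\Phi_\pi].$$
Both lie in $[0,\Lambda^*]$, by (3). **Together they determine how much training can hurt.**

**Theorem 2 (Price of hindsight).** *Let $T\ge2$, let all weights lie in $[1/K,K]$, and let every next-token probability of $P$ be at least $p$. Then, with the supremum taken over all real-valued rewards,*
$$\Lambda^++\Lambda^--20K\log\frac{KT}{p}\ \le\ \frac1\beta\,\sup_r\big(\mathbb E_Pr-\mathbb E_{\pi_r}r\big)\ \le\ \Lambda^++\Lambda^- .$$

The theorem applies to each weighting and each reference individually. The main term can grow linearly in $T$, while the error grows logarithmically.

For bounded rewards we obtain a dichotomy. A *window rule* sets $w^t=\phi(y^{t-m},\dots,y^{t+k})$ for a fixed function $\phi$ with values in $[1/K,K]$. The vocabulary has at least two tokens, and positions outside the response are filled with a fixed one.

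**Theorem 3 (Improvement or collapse).** *Fix a window rule.*

1. *If $\phi$ depends only on the tokens before position $t$, then $\mathbb E_{\pi_r}r\ge\mathbb E_Pr$ for every reference, reward and $\beta$.*
2. *Otherwise, for every $\epsilon\in(0,1)$ and every $\beta\le\beta_0(\epsilon,K)$, there are a response set, a reference and a reward $r:\mathcal Y\to[0,1]$ with*
$$\mathbb E_Pr\ge1-\epsilon\qquad\text{and}\qquad\mathbb E_{\pi_r}r\le\epsilon .$$

**The failure already appears at ordinary lengths.** Let a response be $z,x^1,\dots,x^{300}\in\{\pm1\}$. The reference has $P(z=1)=0.99$ and independent uniform $x^t$. Give $z$ weight 1, and give $x^t$ weight $1+x^t/2$. Take
$$r/\beta=-z\log99+\sum_t\Big(1+\frac{x^t}2\Big)\log\Big(1+\frac{zx^t}{10}\Big).$$
By (2), the solution has $\pi_r(z=1)=0.01$, and given $z$ the $x^t$ are independent with mean $z/10$.

The mean of $r/\beta$ exceeds $8.9$ under $P(\cdot|z=1)$ and is below $-8.8$ under $\pi_r(\cdot|z=-1)$. In each case the summands range over an interval shorter than $0.21$. By Hoeffding's inequality, $r$ has the sign of its mean except with probability $10^{-5}$. So the trained policy matches or beats an independent reference response with probability below 2.1%.

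Normalizing the weights to have mean 1 does not prevent this. Insert after each $x^t$ a uniform filler token of weight $1-x^t/2$ that the reward ignores. The calculation is unchanged.

**Hindsight also makes the solution computationally hard.**

**Theorem 4 (Hardness).** *Fix $\beta>0$ and a rational $\delta\in(0,1/2]$. Let the prompt $x$ be a quantified Boolean formula. Let $\mathcal Y=\{\pm1\}^T$ for a suitable $T=\mathrm{poly}(|x|)$, with uniform reference. There are a reward in $[0,1]$ and weights in $[1-\delta,1+\delta]$, both computable in polynomial time from $(x,y)$, such that:*

1. *The weights have mean 1 on every response, and each depends only on tokens within $O(\log T)$ positions.*
2. *For all sufficiently long $x$, every policy with $|M_\pi(y,y')-r(y)+r(y')|\le1/4$ for all pairs satisfies*
$$\log\frac{\pi(y^1=+1)}{\pi(y^1=-1)}\ \ \begin{cases}\ \ge 1/(5\beta)&\text{if }x\text{ is true},\\ \ \le-1/(5\beta)&\text{if }x\text{ is false}.\end{cases}$$

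In particular, this holds for $\pi_r$. Polynomial-size circuits computing the next-token probabilities of any such policy would imply $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.

DPO behaves differently on the same reward. Its solution is sampled by drawing $y\sim P$ and accepting with probability $e^{(r(y)-1)/\beta}$, which takes at most $e^{1/\beta}$ trials on average. Its margins can also all be fitted within $1/4$ by polynomial-size circuits (Appendix C.4).

The construction gives extra weight to tokens that disagree with the majority of their block. The sampler can then choose that majority at almost no regularization cost. Under DPO, fixing one uniform bit costs $\beta\log2$.

### 3.2 Impact of Token Weight Sources

**Prefix and position.** Causal weights have $\Lambda^*=0$ and never lose reward.

**Response-level normalization.** Suppose $w^t=b(y^{<t})W(y)$ with $b,W>0$. This covers length normalization and causal scores divided by their mean. The entropy terms of the martingale $\mathbb E_Q[W|y^{\le t}]$ telescope, so
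$$\Lambda(Q)\le(\max b)\,\mathrm{Ent}_Q(W).$$
If $b$ and $W$ are bounded, the worst loss is $O(\beta)$ at every length.

**Token content.** For weights in $[1-\delta,1+\delta]$, the inequality $\mathrm{Ent}(X)\le\mathrm{Var}(X)/\mathbb EX$ gives $\Lambda^*\le\delta^2T/(1-\delta)$. This order is attained by $w^t=1+\delta y^t$ on uniform signs, where $\Lambda^+\ge\delta^2T/2$.

**A pairwise judge.** Let the weights $w^t(y;y')$ also depend on the opponent $y'$. Let $\pi$ be any policy, however it was trained. Define two weightings of the earlier kind,
$$u^t(y)=\mathbb E_{y'\sim P}\,w^t(y;y'),\qquad v^t(y)=\mathbb E_{y'\sim\pi}\,w^t(y;y').$$
For independent $y\sim\pi$ and $y'\sim P$, the expected margin is $\beta(\mathbb E_\pi\Phi^u_\pi-\mathbb E_P\Phi^v_\pi)$. The definitions of $\Lambda^\pm$ then give
$$\mathbb E_Pr-\mathbb E_\pi r\le\beta(\Lambda^+_v+\Lambda^-_u)+\big|\mathbb E[M_\pi(y,y')-r(y)+r(y')]\big|.$$
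This bound covers AttentionPO with positive weights, and includes its fitting error.

### 3.3 Repairing TwDPO

Theorem 1 exposes two defects. The regularizer vanishes at $\mathcal D^{-1}P$ rather than at $P$, and the output is $\mathcal DQ_r$ rather than $Q_r$. We correct both:

1. Train with the anchor $\mathcal DP$ in place of $P$ inside $\Phi$, obtaining $\pi$.
2. Deploy $Q^*=\mathcal D^{-1}\pi$, as given by (4).

Define $D_w(Q\|P)=\Gamma(Q,\mathcal DP)$ and $J_w(Q)=\mathbb E_Qr-\beta D_w(Q\|P)$.

**Theorem 5 (Repair).** *For every weighting, the following hold at the population minimizer.*

1. *$D_w(Q\|P)$ is convex in $Q$, nonnegative, and zero only at $Q=P$. The policy $Q^*$ is the unique maximizer of $J_w$. Moreover, $\mathbb E_{Q^*}r>\mathbb E_Pr$ unless $r$ is constant.*
2. *If we decode $Q(a|s)\propto\pi(a|s)/\hat w(s,a)$ using any positive estimate $\hat w$, then*
$$J_w(Q^*)-J_w(Q)\le\beta\,\mathbb E_Q\sum_td\big(\bar w_Q(y^{<t},y^t),\ \hat w(y^{<t},y^t)\big).$$
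3. *Suppose $w^t=w(y^{<t},y^t)\in[1/K,K]$. Then $Q^*$ is obtained directly by training $Q$ with the score*
$$\sum_tw(y^{<t},y^t)\left[\log\frac{Q(y^t|y^{<t})}{P(y^t|y^{<t})}-\log\frac{\sum_aQ(a|y^{<t})\,w(y^{<t},a)}{\sum_aP(a|y^{<t})\,w(y^{<t},a)}\right]\tag{7}$$
*in place of $\Phi$. In this case $K^{-1}\mathrm{KL}(Q\|P)\le D_w(Q\|P)\le K\,\mathrm{KL}(Q\|P)$.*

Part 3 gives a simple way to use a judge's attention. Fit a bounded positive predictor of that attention from the prefix and the current token, freeze it, and use it as $w$ in (7). The improvement guarantee holds whatever the predictor's accuracy.

## 4 Related Work

**Preference Optimization.** The reward–policy identity is due to Rafailov et al. (2023), and its token-level Bellman form to Rafailov et al. (2024). The causal case of Theorem 1 is standard regularized dynamic programming (Geist et al., 2019). Zhou et al. (2025) derive direct losses from general Bregman regularizers, and Pipano et al. (2026) characterize the $f$-divergences that yield one. These works begin with a regularizer. We begin with a loss already in use, whose regularizer turns out to act on a different policy.

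**Token-level Preference Optimization.** The closest work is Huang et al. (2026), from which we take the loss and the RL objective. Liu et al. (2025) motivate weights by importance sampling. Zhao et al. (2026) and Dutulescu et al. (2026) note that their weighted losses are not exact duals of their RL objectives. We know of no earlier formula for the resulting reward loss, or hardness result for the solution. In policy gradients, Mesnard et al. (2021) observe the related fact that hindsight baselines can be biased when they reveal the action.

**Weighted scoring rules.** For a single prediction, a weighted log score is known to favor a tilted distribution (Gneiting and Ranjan, 2011). The one-step term in (7) is a difference of the conditional likelihood scores of Diks et al. (2011). Our saddle point follows the entropy–Bayes duality of Grünwald and Dawid (2004). The comparison with KL uses the argument of Holley and Stroock (1987).

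**Hardness of autoregressive models.** Lin et al. (2021) show that efficiently scored sequences can have NP-hard next-token probabilities. That obstruction needs very large probability ratios and does not apply to DPO with bounded $r/\beta$. Our reduction encodes games against nature (Papadimitriou, 1985) and uses $\mathrm{IP}=\mathrm{PSPACE}$ (Shamir, 1992).

## 5 Conclusion

For weights that depend on the scored response, the population TwDPO solution is the weighted distillation of a regularized RL optimum. Causal weights make the two policies coincide. Hindsight weights can separate them, and we have quantified the worst-case cost in reward and shown that the solution can be PSPACE-hard. Correcting the anchor and the decoder recovers policy improvement.

## Limitations

Our exact results concern the population loss over all policies. They do not describe gradient training of a particular network, and they do not contradict the gains reported for AttentionPO. We run no experiments. For opponent-dependent weights we prove an upper bound on the loss, but no exact solution. Zero weights are excluded.

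Theorem 4 concerns policies that fit every margin, and fitting only typical pairs may be easier. Its comparison with DPO is asymptotic in the length, with constants exponential in $1/\beta$. For weights that read later tokens, we do not show that the exact repair is efficient or that $D_w$ is comparable to KL.

## Appendix A: Bounding the Reward Loss

By Theorem 1, the middle quantity in Theorem 2 equals
$$\sup_\pi\big(\mathbb E_P\Phi_\pi-\mathbb E_\pi\Phi_\pi\big).$$
The upper bound follows at once. For the lower bound, we must nearly attain $\Lambda^+$ and $\Lambda^-$ with a single policy. We do so in different parts of the response tree.

Put $U=K\log(KT/p)$. Since $T\ge2$ and $p\le1/2$, we have $U\ge K$. Fix any policy $\pi$.

### A.1 Smoothing

Let $\pi'(\cdot|s)=(1-T^{-2})\pi(\cdot|s)+T^{-2}P(\cdot|s)$. Its token log-ratios against $P$ lie in $[-2\log T,\log(1/p)]$. So every weighted term of $\Phi_{\pi'}$ has absolute value at most $2U$.

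Coupling token by token shows that $\pi'$ and $\pi$ are within total variation $1/T$. Thus $\mathbb E_{\pi'}\Phi_{\pi'}\le\mathbb E_\pi\Phi_{\pi'}+4U$. Also, $\log(\pi'/\pi)\le T^{-2}P/\pi$ at each token, which gives $\mathbb E_\pi[\Phi_{\pi'}-\Phi_\pi]\le K/T\le U$. Therefore
$$\mathbb E_{\pi'}\Phi_{\pi'}\le\mathbb E_\pi\Phi_\pi+5U.$$

### A.2 Choosing a Subtree

Cut each response at its first prefix that is either complete or has $P$-probability at most $1/T$. Every cut prefix $B$ has $P(B)\ge p/T$, so there are at most $T/p$ of them.

The terms of $\Phi_{\pi'}$ up to the cut sum to at least $K\log\pi'(B)$. Their expectation under $\pi'$ is at least $-K\log(T/p)\ge-U$, since entropy is at most the logarithm of the support size.

Let $\Phi^>$ be the sum of the remaining terms. By averaging, some cut prefix $B$ satisfies
$$\mathbb E_{\pi'}[\Phi^>\mid B]\le\mathbb E_\pi\Phi_\pi+6U.\tag{8}$$

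### A.3 Combining the Policies

Let $s_0,\dots,s_k=B$ be the prefixes of $B$ in order. Define $\hat\pi$ on three kinds of prefix.

- On the *path* $s_0,\dots,s_{k-1}$, use the next-token distributions of $N=(1-1/T)P(\cdot|B)+P/T$.
- *Inside*, meaning at $B$ and its extensions, use $\pi'$.
- *Outside*, meaning everywhere else, use $\mathcal DP$.

Along the path, $N(s_j)/P(s_j)=1/T+(1-1/T)/P(s_j)$. This is nondecreasing, starts at 1, and is at most $T/p$. A token that leaves the path has probability ratio in $[p/T^2,1]$. Hence the path terms of $\Phi_{\hat\pi}$ sum to a number in $[-2U,U]$.

Outside, the probability ratios lie in $[K^{-2},K^2]$. So every inside or outside term has absolute value at most $2U$. Since $\hat\pi(B)\ge1-1/T$, inequality (8) gives
$$\mathbb E_{\hat\pi}\Phi_{\hat\pi}\le U+\mathbb E_{\pi'}[\Phi^>\mid B]+4U\le\mathbb E_\pi\Phi_\pi+11U.\tag{9}$$

Now take expectations under $P$. Write $\Lambda^+=\sum_sP(s)\lambda(s)$, where $\lambda(s)=\mathrm{Ent}(\bar w_P(s,\cdot))\in[0,2U]$. The outside terms contribute exactly $\sum_{s\text{ outside}}P(s)\lambda(s)$. We bound the two missing parts of this sum.

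Either there are no inside prefixes or $P(B)\le1/T$. So the inside prefixes account for at most $2U$ of $\Lambda^+$. For the same reason, the inside terms contribute at least $-2U$ to $\mathbb E_P\Phi_{\hat\pi}$.

At a path prefix $s_j$, apply (1) with $v$ equal to the mean weight of the token leading to $s_{j+1}$. That token contributes zero. For every other token, $d\le2K\log K+K\le3U$. Thus
$$P(s_j)\lambda(s_j)\le3U\big(P(s_j)-P(s_{j+1})\big),$$
and the path accounts for at most $3U$ of $\Lambda^+$.

Including the path terms of $\Phi_{\hat\pi}$, we get $\mathbb E_P\Phi_{\hat\pi}\ge\Lambda^+-9U$. Subtracting (9) and taking the supremum over $\pi$ proves Theorem 2. ∎

## Appendix B: Collapse for Window Rules

Part 1 of Theorem 3 was shown in §2.4.

For part 2, there are a context $u$ of length $m$ and continuations $v,v'$ of length $k+1$ with $\kappa:=\phi(uv)-\phi(uv')>0$. We may take $v$ and $v'$ to start with different tokens. If they start with the same token, any continuation with another first token differs in value from at least one of them.

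Put
$$\xi=\epsilon/4,\qquad A=K\log(1/\xi),\qquad\beta_0=\frac{\epsilon}{2(1+2A)},\qquad h=\frac1{2\beta}-1-A.$$
Then $h>0$ for $\beta\le\beta_0$.

A response is one of two opening tokens, labeled $z=\pm1$, followed by $n$ blocks. Each block is $uv$ or $uv'$. The reference chooses $z=1$ with probability $1-\xi$, and chooses the blocks independently and uniformly. Only the opening token and one fork token per block are random. The window of a fork token is exactly its block.

Define $\pi$ as follows. It chooses $z=1$ with probability $\xi$. Let $S_i$ be the sum of the weighted log-ratios of the first $i$ forks. Until $|S_i|$ first reaches $h$, the policy chooses $uv$ with probability $(1+z\eta)/2$. Afterwards it follows $P$.

For $\eta\le1/(2K)$, each increment of $S$ has absolute value at most 1. The opening token contributes at most $A$ in absolute value. So $|\Phi_\pi|\le h+1+A=1/(2\beta)$. The reward $r=\frac12+\beta\Phi_\pi$ therefore lies in $[0,1]$, and $\pi_r=\pi$ by Theorem 1.

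Take $n=\lceil4h/(\kappa\eta)\rceil$ and let $\eta\to0$. Under $P(\cdot|z=1)$, the unstopped increments are independent, with mean $\kappa\eta/2+O(\eta^2)$ and variance $O(\eta^2)$. Their total mean tends to $2h$ and their total variance tends to zero. By Kolmogorov's maximal inequality, the walk stops at or above $h$ with probability tending to 1.

Under $\pi(\cdot|z=-1)$, the mean increment is $-\kappa\eta/2+O(\eta^2)$. The walk likewise stops at or below $-h$ with probability tending to 1.

Choose $\eta$ so that both probabilities are at least $1-\xi$. On the first event, $r\ge1-\beta(1+2A)\ge1-\epsilon/2$. On the second, $r\le\epsilon/2$. Hence
$$\mathbb E_Pr\ge(1-2\xi)(1-\epsilon/2)\ge1-\epsilon,\qquad\mathbb E_\pi r\le2\xi+\epsilon/2=\epsilon.\qquad∎$$

## Appendix C: Hardness

We use $\mathrm{IP}=\mathrm{PSPACE}$ in the following public-coin form (Shamir, 1992; Goldwasser and Sipser, 1986), with repetition and padding. For a quantified Boolean formula $x$, there is a protocol with $n=\mathrm{poly}(|x|)\ge|x|$ rounds. In each round the prover sends one bit, and the verifier then reveals one uniform bit. Acceptance is a polynomial-time function of $x$ and the transcript. If $x$ is true, some prover is accepted with probability at least $1-2^{-|x|}$. If $x$ is false, every prover is accepted with probability at most $2^{-|x|}$.

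### C.1 Construction

Let $m$ be the least odd integer that is at least $4\delta^{-2}\lceil\log_2n\rceil$. The first token has weight 1. It is followed by $n$ groups, each consisting of:

- $m$ *vote* tokens $v_1,\dots,v_m$, with majority $b$, where $v_j$ has weight $1-\delta v_jb$;
- $m$ *filler* tokens, where the $j$th has weight $1+\delta v_jb$;
- one *coin* token of weight 1.

Thus $T=1+n(2m+1)$, and part 1 of Theorem 4 holds.

Read each majority as a prover bit and each coin as a verifier bit. If $y^1=+1$, the reward is 1 when the verifier accepts and 0 otherwise. If $y^1=-1$, the reward is $1/2$.

Let $c_+(r)$ and $c_-(r)$ be the values that Theorem 1 gives on the two subtrees after the first token. Since $w^1=1$, restricting (2) to each subtree yields
$$\beta\log\frac{\pi_r(y^1=+1)}{\pi_r(y^1=-1)}=c_+(r)-c_-(r).\tag{10}$$
The reference fits a constant reward, so $c_-(r)=1/2$. We now estimate $c_+(r)$, working within its subtree.

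### C.2 Bounding the Value

**False formulas.** Define $V(s)$ backwards from $V(y)=r(y)$, averaging at coin positions and maximizing at all other positions. At the root of the subtree, $V\le2^{-|x|}$. Put $Z(s)=1+(e^{1/\beta}-1)V(s)$.

Let $\pi'$ be uniform at vote and filler positions. At coin positions, let $\pi'(a|s)=Z(sa)/(2Z(s))$. Each coin then contributes exactly $\log(Z(sa)/Z(s))$ to $\Phi_{\pi'}$. Every other token contributes 0, which is at least $\log(Z(sa)/Z(s))$.

Telescoping gives $\Phi_{\pi'}(y)\ge r(y)/\beta-\log Z(\text{root})$ for every $y$. By the saddle-point property,
$$c_+(r)\le G(Q_r,\pi')\le\beta\log\big(1+(e^{1/\beta}-1)2^{-|x|}\big)=o(1).$$

**True formulas.** Let $Q$ draw fillers and coins uniformly. In each group, let $b^*$ be the honest prover's bit given the transcript so far. Let $Q$ draw the votes independently, with $Q(v_j)=(1+\delta v_jb^*)/2$.

By Hoeffding's inequality, a group has $b\ne b^*$ with probability at most $e^{-\delta^2m/2}\le n^{-2}$. Hence $\mathbb E_Qr\ge1-2^{-|x|}-1/n$.

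To bound $\Omega(Q)$, form a weighting $w'$ by replacing $b$ with $b^*$ in the vote weights only. The product $(1+\delta v_jb^*)(1-\delta v_jb^*)$ does not depend on $v_j$. The filler and coin weights are causal. So the $w'$-distillation of $Q$ is exactly $P$. By (3), $\mathbb E_Q\Phi^{w'}_\pi\le0$ for every $\pi$.

Apply this to $\pi=\mathcal DQ$, the distillation for the actual weights. Since $\delta\le1/2$, the odds of either token under $\mathcal DQ$ are at most 9. Its log-ratios against $P$ therefore have absolute value at most $\log5<2$.

The two weightings differ by at most 1, and only on votes in groups with $b\ne b^*$. Therefore
$$\Omega(Q)=\mathbb E_Q\Phi_{\mathcal DQ}\le2\,nm\,n^{-2}=o(1).$$
It follows that $c_+(r)\ge\mathbb E_Qr-\beta\Omega(Q)=1-o(1)$.

### C.3 Allowing Margin Errors

Suppose $\pi$ fits every margin within $1/4$. Adding a suitable constant to $\beta\Phi_\pi$ gives a reward $r'$ with $r\le r'\le r+1/4$, and $\pi=\pi_{r'}$.

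Since $c_\pm$ are maxima of $J$, we have $0\le c_\pm(r')-c_\pm(r)\le1/4$. Apply (10) to $r'$. Its right side is at least $1/4-o(1)$ for true formulas and at most $-1/4+o(1)$ for false ones. This proves Theorem 4. ∎

### C.4 Comparison with DPO

The DPO solution has $\pi(a|s)\propto Y(sa)$, where $Y(s)=\mathbb E_P[e^{r/\beta}\mid s]\in[1,e^{1/\beta}]$.

Apply Hoeffding's inequality with a union bound over all prompts of a given length and all prefixes. For fixed $\beta$, it shows that one list of polynomially many sampled continuations estimates every $\log Y(s)$ within $1/(20\beta T)$. Hard-wire this list and normalize the estimates.

Each token log-probability is then correct within $1/(10\beta T)$, so each margin is correct within $1/5$. Rounding to polynomially many bits keeps the error below $1/4$.

## Appendix D: Guarantees for the Repair

**Part 1.** Apply Theorem 1 with $\mathcal DP$ as the reference. Its regularizer is $D_w(Q\|P)$, which is convex and nonnegative. It vanishes exactly when $\mathcal DQ=\mathcal DP$, that is, when $Q=P$.

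Optimality gives $J_w(Q^*)\ge J_w(P)$, so
$$\mathbb E_{Q^*}r\ge\mathbb E_Pr+\beta D_w(Q^*\|P).$$
If $Q^*=P$, then $\pi$ equals its anchor, and (2) makes $r$ constant.

**Part 2.** By (6), $J_w(Q^*)-J_w(Q)=\beta\Gamma(Q,\pi)$. Fix $s$, abbreviate $\bar w=\bar w_Q(s,a)$ and $\hat w=\hat w(s,a)$, and take expectations over $a\sim Q(\cdot|s)$.

We have $\pi(a|s)=Q(a|s)\hat w/\mathbb E\hat w$. The term of $\Gamma(Q,\pi)$ at $s$, divided by $Q(s)$, is therefore
$$\mathbb E\Big[\bar w\log\frac{\bar w}{\hat w}\Big]-\mathbb E\bar w\,\log\frac{\mathbb E\bar w}{\mathbb E\hat w}=\mathbb E\,d(\bar w,\hat w)-d(\mathbb E\bar w,\mathbb E\hat w)\le\mathbb E\,d(\bar w,\hat w).$$
Multiply by $Q(s)$ and sum over $s$.

**Part 3.** Here $\bar w_Q(s,a)=w(s,a)$ for every $Q$. So (7) is exactly $\sum_tw^t\log(\mathcal DQ/\mathcal DP)$, evaluated at the tokens of $y$. Since $\mathcal D$ is a bijection, minimizing over $Q$ gives $Q^*$.

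For the comparison with KL, put $f_a=Q(a|s)/P(a|s)$. The term of $D_w(Q\|P)$ at $s$ equals
$$Q(s)\,\min_{v>0}\sum_aP(a|s)\,w(s,a)\,d(f_a,v).$$
Indeed, the minimum is attained at $v=\sum_aQ(a|s)w(s,a)\big/\sum_aP(a|s)w(s,a)$, where $f_a/v=\mathcal DQ(a|s)/\mathcal DP(a|s)$.

With $w\equiv1$, the same expression is $Q(s)\,\mathrm{KL}(Q(\cdot|s)\|P(\cdot|s))$. Since $d\ge0$ and $w\in[1/K,K]$, the two expressions are within a factor of $K$ of each other. Summing over $s$ and applying the chain rule for KL proves Theorem 5. ∎
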